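\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Gn}{\mathcal{G}_n}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Nested Systematic DFT Frames: Bounded Variance\\
and the Decay of the Smallest Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The positions of the data samples in a systematic DFT frame determine the
variance of its codewords. We ask how good these frames can be when the
positions for all rates are nested. For every length $n$, we construct one
ordering of the positions such that, for every $k<n$, the first $k$ of them
give a systematic $(n,k)$ BCH-DFT frame whose variance gain is at most an
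absolute constant. Bit reversal, which maximizes the determinant greedily,
has gain of order $\log n$. The smallest Gram eigenvalue of our frames is at
least a constant times $\min\{k,n-k\}^{1/150}/k$. Conversely, every nested
family covering $K$ consecutive dimensions has an eigenvalue at most
$4K^{-c}$, for an absolute $c>0$. We also obtain an infinite sequence on the
unit circle whose Vandermonde condition numbers are $O(k^{1/2-1/300})$ and
whose Lebesgue constants are $O(k^{1-1/300})$. The constants are large, and
the upper and lower exponents do not match.
\end{abstract}

\section{Introduction}

A {\it frame} represents a vector by more samples than its dimension. It is
{\it systematic} if the entries of the vector appear among the samples. Vaezi
and Labeau \cite{VL1,VL2} introduced systematic discrete Fourier transform
(DFT) frames for distributed source coding. They showed that the positions of
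the data samples, or {\it pattern}, act through the eigenvalues
$\lambda_1,\dots,\lambda_k$ of a Gram matrix. The ratio of codeword variance
to data variance, which we call the {\it gain}, is the mean of the
$1/\lambda_i$. It equals $1$ for an equally spaced pattern. When $k$ does not
divide $n$, they showed that $\lambda_{\min}<1$ and proposed the pattern of
largest determinant.

That analysis chooses a new pattern for each rate. How far does it extend to
all rates at once? We require the patterns to be {\it nested}: raising $k$ by
one turns one parity position into a data position and moves nothing else.
We prove that the gain can then stay bounded, uniformly in $n$ and $k$, while
the smallest eigenvalue cannot stay bounded below. It must decay like a
power, but this power can be made smaller than for the classical orderings.

The closest earlier work concerns nested interpolation nodes on the unit
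circle. Applying the determinant rule one point at a time gives a Leja
sequence, of which the bit-reversal (van der Corput) sequence is the standard
example. C\'ordova, Gautschi and Ruscheweyh \cite{CGR} proved that its
Vandermonde matrices have condition number $O(\sqrt k)$. The Lebesgue
constants of Leja sequences were bounded by $O(k\log k)$ in \cite{CP}, by $2k$
in \cite{Chkifa}, and by $k$ in \cite{Ounaies}. The orders $\sqrt k$ and $k$
are attained at $k=2^j-1$. We lower both by a power of $k$. To our knowledge,
no sequence with smaller orders, or with bounded gain, was known. In the
continuous setting, Pfander, Revay and Walnut \cite{PRW} constructed nested
Riesz bases of exponentials for any finite list of interval lengths, without
uniform bounds.

Our construction starts from the fact that bit reversal is a borderline case,
in which each dyadic scale can add a constant to the gain. We let the points
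already chosen carry a small bias at every scale and order the next points
against that bias. The contributions of the scales then decay geometrically.
Several tools are borrowed. Controlling interpolation by a Muckenhoupt-type
condition on the generating function goes back to Pavlov \cite{Pavlov}, and
perturbations that are small only in the mean go back to Avdonin
\cite{Avdonin}. The converse uses the Riesz products of Hal\'asz
\cite{Halasz}. It is a mean-square counterpart of Beck's theorem \cite{Beck}
on the maximum modulus of polynomials with nested zeros on the circle.

Section~\ref{sec:def} collects the tools. Section~\ref{sec:nested} defines
nested frames and develops the parts of the construction, which
Section~\ref{sec:main} assembles. Section~\ref{sec:limit} proves the converse,
and Section~\ref{sec:con} states what remains open.

\section{Definitions and Preliminaries}
\label{sec:def}

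Let $\T=\mathbb R/\Z$, with circular distance $d(\cdot,\cdot)$, and let
$e(x)=e^{2\pi\mathrm ix}$. The positions of a codeword form the grid
$\Gn=\{0,1/n,\dots,(n-1)/n\}\subset\T$. A set is {\it $\Delta$-separated} if
its points are at least $\Delta$ apart. The letters $C,c$ denote positive
constants that may change from line to line. They are absolute unless a
subscript shows a dependence.

For a set $S\subset\T$ of $k$ points, put
\[
V_S=\big(e(ls)\big)_{s\in S,\;0\le l<k},\qquad
P_S(z)=\prod_{s\in S}\big(1-ze(-s)\big).
\]
Let $\lambda_i(S)$ be the eigenvalues of $V_SV_S^H/k$, and define
\begin{equation}
\Gamma(S)=\frac1k\sum_{i=1}^k\frac1{\lambda_i(S)}=\|V_S^{-1}\|_F^2 .
\label{eq:gain}
\end{equation}
In the spectral norm, $1/\lambda_{\min}(S)=k\|V_S^{-1}\|^2$. The eigenvalues
have mean $1$, so $\lambda_{\min}\le1\le\lambda_{\max}$ and $\Gamma\ge1$.
The next three propositions are classical.

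\begin{pro}[Complementary patterns]\label{pro:dual}
If $S\subset\Gn$, $0<|S|=k<n$ and $S'=\Gn\setminus S$, then
$\|V_S^{-1}\|=\|V_{S'}^{-1}\|$ and $\Gamma(S)=\Gamma(S')+(2k-n)/n$.
\end{pro}
\begin{proof}
Up to unimodular row factors, $V_S/\sqrt n$ and $V_{S'}/\sqrt n$ are the
diagonal blocks $U_{11},U_{22}$ of a unitary matrix. Since
$U_{11}U_{11}^H=I-U_{12}U_{12}^H$ and $U_{22}^HU_{22}=I-U_{12}^HU_{12}$,
their singular values other than $1$ agree, with multiplicity.
\end{proof}

\begin{pro}[Large sieve \cite{MV}]\label{pro:sieve}
If $S$ is $\Delta$-separated, then $\|V_S\|^2\le|S|+1/\Delta$.
\end{pro}

\begin{pro}[Boole's identity on the circle]\label{pro:boole}
Let $\phi(x)=\sum_lp_l\cot\pi(x-x_l)$ be a finite sum with $p_l>0$ and
$\sum_l p_l=1$. Then $\{x\in\T:|\phi(x)|>1\}$ has measure $1/2$.
\end{pro}
\begin{proof}
The function $F(z)=\sum_lp_l\frac{e(x_l)+z}{e(x_l)-z}$ has positive real part
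in the disc, $F(0)=1$, and $F(e(x))=\mathrm i\phi(x)$. So $b=(F-1)/(F+1)$ is a
finite Blaschke product with $b(0)=0$. Its positive powers have mean zero on
the circle, so $b(e(x))$ is uniformly distributed. Finally, $|\phi|>1$ exactly
when $\re b>0$.
\end{proof}

A {\it discrepancy function} of $S$ is a right-continuous $1$-periodic function
$D_S$ that jumps by $1$ at each point of $S$ and has slope $-|S|$ elsewhere.
It is unique up to an additive constant. For a bounded real $1$-periodic
function $E$ and $|z|<1$, let
\[
\Ca E(z)=-2\pi\mathrm i\int_0^1\frac{z\,E(x)}{e(x)-z}\,dx
=-2\pi\mathrm i\sum_{l\ge1}\widehat E(l)z^l .
\]
Comparing Taylor coefficients gives
\begin{equation}
P_S=\exp(\Ca D_S).
\label{eq:exp}
\end{equation}
We call $E$ {\it $(\varepsilon,\theta)$-flat} if
$|\int_IE|\le\varepsilon|I|+\theta$ for every bounded interval
$I\subset\mathbb R$. When flat functions are added, their parameters add.

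\begin{lem}\label{lem:flat}
Let $E$ be $(\varepsilon,A/N)$-flat, where $0<\varepsilon\le1\le A$ and
$N\ge1$. Put $r=e^{-1/N}$. Then, with an absolute constant $C_0$,
\[
|\Ca E(re(x))-\Ca E(re(x'))|\le C_0\varepsilon\ln\big(1+Nd(x,x')\big)+C_0A .
\]
\end{lem}
\begin{proof}
Put $\ell=A/(\varepsilon N)$ and define the periodic functions
\[
g(x)=\frac1\ell\int_x^{x+\ell}E,\qquad
h(x)=-\frac1\ell\int_0^\ell\Big(\int_x^{x+t}E\Big)dt .
\]
Then $E=g+h'$, $|g|\le2\varepsilon$ and $|h|\le2A/N$. The kernel of
$(\Ca E)'(z)$ is $-2\pi\mathrm i\,e(x)/(e(x)-z)^2$. Integrating the term $h'$
by parts, we get
\[
|(\Ca E)'(z)|\le\frac{C\varepsilon}{1-|z|}+\frac{CA}{N(1-|z|)^2}.
\]
Integrate this along the path that goes radially from $re(x)$ to the circle
$1-|z|=\max\{1-r,d(x,x')\}$, follows the shorter arc of that circle, and
returns radially to $re(x')$. Since $1-r\ge1/(2N)$, the claim follows.
\end{proof}

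\section{Nested Systematic DFT Frames}
\label{sec:nested}

\subsection{Patterns and Bit Reversal}

An $(n,k)$ BCH-DFT code, real or complex, occupies $k$ cyclically consecutive
frequencies. Let $G$ be its generator matrix, and let $G_k$ consist of the rows
at a pattern $S\subset\Gn$. The systematic frame is $GG_k^{-1}$. Up to unitary
factors $G_k$ equals $V_S/\sqrt k$, so the eigenvalues of $G_kG_k^H$ are the
$\lambda_i(S)$. For white data, the gain is $\Gamma(S)$ \cite{VL1}.
An ordering of $\Gn$ defines nested patterns $S_1\subset S_2\subset\cdots$,
where $S_k$ consists of the first $k$ positions.

When $n$ is a power of two, bit reversal is defined by $S_1=\{0\}$ and
$S_{N+h}=\mathcal G_N\cup(S_h+\frac1{2N})$, for $N$ a power of two and
$1\le h\le N$. Its gain can be computed exactly.

\begin{pro}\label{pro:vdc}
For bit reversal, $\Gamma(S_{N+h})=\Gamma(S_h)+1-h/N$. Hence
$\max_k\Gamma(S_k)$ has order $\log n$.
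\end{pro}
\begin{proof}
By \eqref{eq:gain}, $\Gamma(S_{N+h})$ is the expected squared coefficient norm
of the polynomial $f$ that interpolates white data of unit variance. Write
$f=f_0+z^Nf_1+f_2$, where $\deg f_0,\deg f_1<h$ and $f_2$ has exponents
$h,\dots,N-1$. The data on $z^N=1$ determine $f_0+f_1$ and $f_2$, whose
coefficients are uncorrelated with variance $1/N$.

The other $h$ nodes satisfy $z^N=-1$, and on them $f_0-f_1$ interpolates the
data minus $f_2$. By orthogonality of DFT rows, the interpolants of
$1,z,\dots,z^{N-1}$ on these nodes have total squared norm $N\Gamma(S_h)$, of
which the first $h$ contribute $h$. Thus
$\mathbb E\|f_0-f_1\|^2=2\Gamma(S_h)-h/N$. The recursion now follows from
$\|f\|^2=\frac12\|f_0+f_1\|^2+\frac12\|f_0-f_1\|^2+\|f_2\|^2$. It gives
$\Gamma(S_k)\le1+\log_2k$ for all $k$, and $\Gamma(S_k)\ge1+2j/3$ for
$k=1+4+\dots+4^j$.
\end{proof}

\subsection{A Criterion for Bounded Gain}

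\begin{lem}\label{lem:crit}
Let $N\ge2$ be a power of two, $A\ge1$ and $0<\delta<1$. Let $S$ be
$1/(AN)$-separated, and put $r=e^{-1/N}$ and $w(x)=|P_S(re(x))|^2$. Suppose
that every arc $I$ with $|I|\ge1/N$ satisfies
\begin{equation}
\Big(N\int_Iw\Big)\sum_{s\in S\cap I}\frac1{w(s)}\le A\,(N|I|)^{3-\delta}.
\label{eq:A2}
\end{equation}
Then $\Gamma(S)\le C_{A,\delta}$ and $\|V_S^{-1}\|^2\le C_{A,\delta}N^{-\delta}$.
\end{lem}
\begin{proof}
The columns of $V_S^{-1}$ are the coefficient vectors of the Lagrange
polynomials $\ell_s$. Their degree is less than $AN$, so the coefficient norm
of any combination of them is at most $e^A$ times its $L^2$ norm on $|z|=r$.
It therefore suffices to bound the Hilbert--Schmidt and operator norms of the
kernel $\ell_s(re(x))$, acting from $\ell^2(S)$ to $L^2(\T)$.

From $|re(s)-e(t)|^2=(1-r)^2+r|e(s)-e(t)|^2$ and separation,
\[
\frac{w(s)}{|P_S'(e(s))|^2}\le\frac1{N^2}\prod_{t\in S\setminus\{s\}}
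\Big(1+\frac1{N^2|e(s)-e(t)|^2}\Big)\le\frac{C_A}{N^2}.
\]
Consequently,
\[
|\ell_s(re(x))|^2=\frac{w(x)}{|P_S'(e(s))|^2\,|re(x)-e(s)|^2}
\le\frac{C_A\,w(x)}{w(s)\,(1+Nd(x,s))^2}.
\]
Split the kernel into the pieces $R\le1+Nd(x,s)<2R$, for $R=1,2,4,\dots,N$.
For a given $R$, divide $\T$ into $N/R$ arcs $I$ of length $R/N$. If $s\in I$,
then $x$ lies in the concentric arc $5I$, which may be all of $\T$. By
\eqref{eq:A2} for $5I$, the block $s\in I$ has squared Hilbert--Schmidt norm at
most $C_AR^{1-\delta}/N$.

The whole piece thus has squared Hilbert--Schmidt norm at most
$C_AR^{-\delta}$. As the arcs $5I$ have bounded overlap, its operator norm is at
most $C_A(R^{1-\delta}/N)^{1/2}$. Summing over $R$ proves both claims.
\end{proof}

\subsection{A Biased Order on a Regular Polygon}

Fix $a=1/20$, and let $\eta\in(0,1)$ solve $2\eta/(1+\eta^2)=a$. The {\it bias}
and its phase are
\[
B_m(z)=\prod_{j=0}^{m-1}\big(1+\eta z^{2^j}\big),\qquad
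b_m(x)=-\frac1\pi\sum_{j=0}^{m-1}\arg\big(1+\eta e(2^jx)\big).
\]
Then $B_m=\exp(\Ca b_m)$, $|b_m'|\le2^m$ and $|b_m''|\le C4^m$. Each summand of
$b_m$ has mean zero and period $2^{-j}$, so
\begin{equation}
|b_m-b_{m'}|\le|m-m'|,\qquad
b_m-b_{m'}\text{ is }\big(0,C2^{-\min\{m,m'\}}\big)\text{-flat}.
\label{eq:bm}
\end{equation}

Let $N=2^m$, and let $\Pi$ be a regular $N$-gon, that is, a translate of
$\mathcal G_N$. Put $\epsilon_j(y)=1$ if $2^jy\bmod1\in[\frac14,\frac34)$, and
$\epsilon_j(y)=0$ otherwise. The {\it biased order} lists the points $y\in\Pi$
by increasing $\sum_{j<m}\epsilon_j(y)2^j$.

To describe its initial segments, fix $y\in\Pi$. The other points split into
the polygons $\Pi_j=\{y':2^j(y'-y)\equiv\frac12\}$, $0\le j<m$. A point of
$\Pi_j$ has the same digits $\epsilon_l$ as $y$ for $l>j$, and the opposite
digit $\epsilon_j$. So there are no ties, and the set $Z$ of predecessors of $y$
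is the union of the $\Pi_j$ with $\epsilon_j(y)=1$. Thus
\begin{equation}
P_Z=\prod_{j:\,\epsilon_j(y)=1}f_j,\qquad f_j(z)=1+\big(ze(-y)\big)^{2^j}.
\label{eq:PZ}
\end{equation}
Each of these factors peaks where the matching factor of $B_m$ is at most its
root mean square. The next lemma measures the resulting saving.

\begin{lem}\label{lem:prod}
For $0\le j<q$, let $t_j\in[0,1]$ and $v_j\in\mathbb C$ satisfy $|v_j|=a$ and
$t_j\re v_j\le0$. Then, with $\xi=e(x)$,
\[
\ln\int_\T\prod_{j<q}\big(1+t_j\re\xi^{2^j}\big)
\big(1+\re(\bar v_j\xi^{2^j})\big)\,dx
\le\sum_{j<q}\Big(\frac{t_j}2\re v_j+\Big(\frac34t_j+\frac58\Big)a^2\Big).
\]
\end{lem}
\begin{proof}
The part of $(1+\re(\bar u\xi))(1+t\re\xi)(1+\re(\bar v\xi))$ that is even in
$\xi$ equals $\mu\,(1+\re(\overline{u'}\xi^2))$, where
\[
\mu=1+\tfrac12\re\big(t(u+v)+u\bar v\big),\qquad u'=\frac{t(u+v)+uv}{2\mu}.
\]
The odd part integrates to zero against any function of $\xi^2$. Start with
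$u=0$ and apply this step for $j=0,1,\dots,q-1$, each time taking $\xi^2$ as
the new variable. The integral equals $\prod_j\mu_j$.

The bounds $|u|\le\frac54a$ and $\re u\le\frac32a^2$ persist. Indeed, they give
$|u|+|v|+|uv|\le2.3125\,a$, hence $2\mu\ge1.88$, and so
\[
|u'|\le\frac{2.3125\,a}{1.88}\le\frac54a,\qquad
\re u'\le\frac{(\frac32+\frac54)a^2}{1.88}\le\frac32a^2 .
\]
Finally, $\ln\mu\le\mu-1\le\frac t2\re v+\frac34ta^2+\frac58a^2$.
\end{proof}

\begin{lem}\label{lem:model}
Let $Z$ be a proper, possibly empty, initial segment of a regular $N$-gon in the
biased order, where $N=2^m$. Put $r=e^{-1/N}$ and $W(x)=|(P_ZB_m)(re(x))|^2$.
Then:\\
i. $W(x)\le CW(x')$ whenever $d(x,x')\le1/N$;\\
ii. $\int_IW\int_IW^{-1}\le C|I|^2(N|I|)^{1-1/140}$ for every arc $I$ with
$|I|\ge1/N$.
\end{lem}
\begin{proof}
Let $Z$ be the set of predecessors of $y$, and write
$\epsilon_j=\epsilon_j(y)$. Extend \eqref{eq:PZ} by $f_{-1}(z)=1-ze(-y)$ and
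$\epsilon_{-1}=0$. For $0\le i\le m$,
\begin{equation}
\prod_{-1\le j<i}f_j(z)=1-\big(ze(-y)\big)^{2^i}.
\label{eq:tel}
\end{equation}
We first show that
\begin{equation}
\sum_{-1\le j<i}\frac{2^j}{|f_j(z_0)|}\le C2^i
\qquad\text{for every }z_0=e^{-2^{-i}}e(x_0).
\label{eq:sum}
\end{equation}
Let $d_j$ be the circular distance from $x_0$ to the zeros of $f_j$. Then
$|f_j(z_0)|\ge c2^j(2^{-i}+d_j)$. For $j'<j$, the zeros of $f_{j'}$ and of $f_j$
are at least $2^{-j-1}$ apart. So, for an integer $t\ge0$, all indices with
$d_j\le2^{t-i}$ except the least one satisfy $j\ge i-t-2$. There are at most
$t+3$ such indices in total, and the sum in \eqref{eq:sum} is at most
$C\sum_{t\ge0}(t+3)2^{i-t}\le C2^i$.

By \eqref{eq:sum} with $i=m$, we have $|P_Z'/P_Z|\le CN$ on $|z|=r$. The same
bound holds for $B_m'/B_m$, which proves (i).

For (ii), enlarging $I$ lets us assume $|I|=2^{-i}$ with $0\le i\le m$. By
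\eqref{eq:tel}, the product of all the $f_j$ has modulus at least $1-e^{-1}$ on
$|z|=r$. Hence
\[
W=|B_m|^2\prod_{\epsilon_j=1}|f_j|^2,\qquad
W^{-1}\le C|B_m|^{-2}\prod_{\epsilon_j=0}|f_j|^2 .
\]

Consider first the factors with $j<i$. Take $z_0$ as in \eqref{eq:sum}, with
$x_0\in I$. For $x\in I$ we have $|f_j(re(x))|\le|f_j(z_0)|+C2^{j-i}$. By
\eqref{eq:sum}, any product of distinct $|f_j|$ with $j<i$ is then at most $C$
times its value at $z_0$. The product of all of them at $z_0$ is at most $2$, by
\eqref{eq:tel}. Also, $\prod_{j<i}|1+\eta z^{2^j}|$ varies by a bounded factor
over $z=re(x)$, $x\in I$. So the factors with $j<i$ contribute at most a
constant to $\int_IW\int_IW^{-1}$.

The factors with $i\le j<m$ have period $|I|$ in $x$. Put
$\tau_j=1/\cosh(2^j/N)$ and $\omega_j=\cos(2\pi2^jx)$. At $z=re(x)$,
\begin{gather*}
|f_j|^2\le2\big(1+\tau_j\cos(2\pi2^j(x-y))\big),\\
|1+\eta z^{2^j}|^2=(1+\eta^2)(1+a\omega_j)\,e^{O(2^j/N)},\qquad
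\frac1{1+a\omega_j}\le\frac{1-a\omega_j}{1-a^2}.
\end{gather*}
The powers of $1+\eta^2$ cancel between the two integrals. Apply
Lemma~\ref{lem:prod} to these $q=m-i$ scales, with $\xi=e(2^i(x-y))$. For $W$,
take $t_j=\epsilon_j\tau_j$ and $v_j=ae(-2^jy)$. For $W^{-1}$, take
$t_j=(1-\epsilon_j)\tau_j$ and $v_j=-ae(-2^jy)$. The sign conditions hold by the
definition of $\epsilon_j$. Since $\sum_j(1-\tau_j)\le1$, we obtain
\[
\ln\frac{\int_IW\int_IW^{-1}}{|I|^2}\le C+q\big(\ln2+2a^2-\ln(1-a^2)\big)
-\frac a2\sum_{j=i}^{m-1}|\cos(2\pi2^jy)| .
\]
For every $\theta$,
\[
|\cos\theta|-\frac12-\frac{|\sin2\theta|-|\sin\theta|}{\sqrt3}
=\Big(|\cos\theta|-\frac12\Big)\Big(1-\frac2{\sqrt3}|\sin\theta|\Big)\ge0 .
\]
By telescoping, the sum of cosines above is at least $q/2-1$. Now (ii) follows
from $2^q=N|I|$ and
\[
a/4-2a^2+\ln(1-a^2)>0.00499>(\ln2)/140 . \qedhere
\]
\end{proof}

\subsection{Ordering a Nearly Uniform Set}

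The grid $\Gn$ need not contain any regular polygon. The following lemma carries
the biased order over to sets that are only uniform in the mean.

\begin{lem}\label{lem:fill}
Let $X\subset\T$ have $M=JN$ points, where $J$ is an integer and $N$ is a power
of two. Suppose $X$ has an $(\varepsilon,A/M)$-flat discrepancy function $D$
with $|D|\le A$, where $\varepsilon\le1\le A$. Then $X$ can be ordered so that
every proper initial segment has a discrepancy function $D_Z+E$, where $Z$ is as
in Lemma~\ref{lem:model} and $E$ is
$\big(\varepsilon+CA^2/J,\;C(A^2+J)/N\big)$-flat.
\end{lem}
\begin{proof}
Lift $X$ to an increasing real sequence $(x_t)_{t\in\Z}$ with $x_{t+M}=x_t+1$.
For some constant $\kappa$, we have $D(x)=t-Mx-\kappa$ on $[x_t,x_{t+1})$. Put
$x_t^*=(t-\kappa-\frac12)/M$, so that $|x_t-x_t^*|\le2A/M$. For an $M$-periodic
set $\Sigma\subset\Z$, let
\[
F_\Sigma(x)=\sum_{t\in\Sigma}\big(\mathbf 1[x\ge x_t]-\mathbf 1[x\ge x_t^*]\big).
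\]
The supports of only $O(A)$ terms can contain an endpoint of an interval $I$, so
\begin{equation}
\int_IF_\Sigma=\sum_{t\in\Sigma,\;x_t^*\in I}(x_t^*-x_t)+O(A^2/M).
\label{eq:disp}
\end{equation}
The function $F_\Z$ is $D$ minus a mean-zero sawtooth of period $1/M$. Hence
\eqref{eq:disp} shows that, over any run of $q$ consecutive indices,
\begin{equation}
\Big|\sum(x_t^*-x_t)\Big|\le(\varepsilon q+CA^2)/M .
\label{eq:run}
\end{equation}

Order $X$ by the residue $t\bmod J\in\{0,\dots,J-1\}$. Within one residue class
the points $x_t^*$ form a regular $N$-gon, and we use its biased order. Let
$\Sigma$ be the index set of a proper initial segment. It meets each block
$\{hJ,\dots,hJ+J-1\}$ in a run. The sum in \eqref{eq:disp} therefore consists of
at most $N|I|+2$ runs, each of length at most $J$. By \eqref{eq:run}, $F_\Sigma$
is $(\varepsilon+CA^2/J,CA^2/N)$-flat.

The set $\{x_t^*:t\in\Sigma\}$ consists of a segment $Z$ and fewer than $J$
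complete $N$-gons. Each complete $N$-gon has a $(0,1/N)$-flat discrepancy
function. Let $E$ be the sum of these functions and $F_\Sigma$.
\end{proof}

\section{Main Results on the Variance and the Eigenvalues}
\label{sec:main}

It remains to make the chosen points themselves produce the bias $B_m$. We do
this at a sparse sequence of dimensions and fill in the others by
Lemma~\ref{lem:fill}.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. For every
$n\ge2$, the positions $\Gn$ can be ordered so that, for all $1\le k<n$,
\[
\Gamma(S_k)\le C,\qquad\lambda_{\max}(S_k)\le C,\qquad
\lambda_{\min}(S_k)\ge\frac{\min\{k,n-k\}^{1/150}}{Ck}.
\]
\end{thm}
\begin{proof}
We use a large constant $L$ and a much larger constant $Q\ge2L$. Both are fixed
in Step~4, independently of $n$. The symbol $\lesssim$ hides constants that
depend only on $L$ and $Q$. Every $V_S$ is invertible, so the finitely many
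lengths $n<2Q$ are covered by enlarging $C$. Assume $n\ge2Q$.

{\it Step 1: sizes.}
For $K\ge2Q$, let $N(K)$ be the power of two in $(K/(2Q),K/Q]$. For each sign,
choose integers $n=K_0^\pm>K_1^\pm>\cdots$ with
$K_l^\pm/(2L)\le K_{l+1}^\pm\le K_l^\pm/L$, stopping at the first term below
$2Q$. We require that
\[
N(n)\mid n-K_1^+-K_1^-,\qquad N(K_l^\pm)\mid K_l^\pm-K_{l+1}^\pm\quad(l\ge1).
\]
This is possible because $[K/(2L),K/L]$ has length at least $N(K)$. Let $m(K)$
be the largest integer $m\ge0$ with $2^m\le K/L$, or $0$ if there is none. In
both cases $2^{-m(K)}\le2L/K$.

{\it Step 2: sets that carry the bias.}
We construct sets $\Gn\supset T_1^\pm\supset T_2^\pm\supset\cdots$ with
$T_1^+\cap T_1^-=\emptyset$. Each $T=T_l^\pm$ will have $K=K_l^\pm$ points, be
$1/(3K)$-separated, and have a discrepancy function
\begin{equation}
D_T=\pm b_{m(K)}+E_T,\qquad|E_T|\le C,\qquad E_T\text{ is }(C/L,C/K)\text{-flat}.
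\label{eq:T}
\end{equation}

For each sign we start with the smallest set and work upward. Put
$\Phi(x)=Kx\pm b_{m(K)}(x)$, so that $|\Phi'-K|\le K/L$ and
$|\Phi''|\le CK^2/L^2$. The $K$ points of $\T$ where $\Phi$ is an integer have
the discrepancy function $\pm b_{m(K)}+\frac12-\{\Phi\}$, where $\{\cdot\}$ is
the fractional part. If $\sigma$ is a periodic primitive of $\frac12-\{u\}$, then
\[
\int_I\big(\tfrac12-\{\Phi\}\big)=\Big[\frac{\sigma(\Phi)}{\Phi'}\Big]_{\partial I}
+\int_I\frac{\sigma(\Phi)\,\Phi''}{(\Phi')^2}.
\]
So these points satisfy \eqref{eq:T}. We now adjust them twice.

First, round each point to the nearest site $j/n$, $0\le j<n$, with $j$ even for
the sign $+$ and odd for the sign $-$. Each point moves by at most
$2/n\le2/(LK)$. For large $L$, all gaps then lie in $[0.9/K,1.1/K]$.

Second, if the smaller set $T_{l+1}^\pm$ exists, then for each of its points move
the nearest rounded point onto it. Each such move has length at most $0.55/K$,
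and the targets are $L/(3K)$-separated by induction. So distinct targets use
distinct points. Each target is at least $0.45/K$ from every unmoved point. The
resulting set $T$ contains $T_{l+1}^\pm$, is $1/(3K)$-separated, and uses sites
of one parity.

Moving a point changes the discrepancy function by plus or minus the indicator
of the arc it crosses. In each adjustment these arcs are disjoint, and their
total length within an interval $I$ is at most $C|I|/L+C/K$. Hence \eqref{eq:T}
holds for $T$. Its constants do not grow with $l$, since only the separation of
$T_{l+1}^\pm$ was used.

{\it Step 3: the ordering.}
Put $X_0=\Gn\setminus(T_1^+\cup T_1^-)$ and
$X_l^\pm=T_l^\pm\setminus T_{l+1}^\pm$. List the grid in the blocks
\[
T_{\rm last}^+,\ \dots,\ X_2^+,\ X_1^+,\ X_0,\ X_1^-,\ X_2^-,\ \dots,\ T_{\rm last}^-,
\]
where $T_{\rm last}^\pm$ are the smallest sets. Order these two end blocks
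arbitrarily.

Let $X$ be any other block. Put $K=K_l^\pm$ if $X=X_l^\pm$, and $K=n$ if
$X=X_0$, and let $N=N(K)=2^m$. Then $K/2\le|X|\le K$, and $|X|=JN$ for an integer
$J\in[Q/2,2Q]$. Form a discrepancy function of $X$ by subtraction from
\eqref{eq:T}, using the mean-zero sawtooth for $\Gn$ when $X=X_0$. In every case
two phases $b_{m'},b_{m''}$ appear with opposite signs. They satisfy
$|m'-m''|\le C_L$ and $2^{-\min\{m',m''\}}\le C_L/K$. By \eqref{eq:bm}, this
discrepancy function is bounded by $C_L$ and is $(C/L,C_L/|X|)$-flat. We order
$X$ by Lemma~\ref{lem:fill}.

{\it Step 4: the estimates.}
Suppose the $(k+1)$st position lies in such a block $X$. Then $Y=S_k\cap X$ is a
proper initial segment of $X$. Define
\[
S=\begin{cases}
S_k=T_{l+1}^+\cup Y,&X=X_l^+,\\
S_k=T_1^+\cup Y,&X=X_0,\\
\Gn\setminus S_k=T_l^-\setminus Y,&X=X_l^-.
\end{cases}
\]
The set $S$ is $1/(3K)$-separated, and $\min\{k,n-k\}\le K\lesssim N$. By
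\eqref{eq:bm}, \eqref{eq:T} and Lemma~\ref{lem:fill}, it has a discrepancy
function
\[
D_S=\pm(D_Z+b_m)+E,
\]
with the minus sign in the third case. Here $E$ is
$(\varepsilon,C_{L,Q}/N)$-flat with $\varepsilon=C/L+C_L/Q$. Fix $L$, and then
$Q$, so large that $\varepsilon\le1$ and
$2C_0\varepsilon\le\frac1{140}-\frac1{150}$.

By \eqref{eq:exp}, the weight of Lemma~\ref{lem:crit} is
$w(x)=W(x)^{\pm1}\exp(2\re\Ca E(re(x)))$. Let $I$ be an arc with $|I|\ge1/N$.
For $x,s\in I$, Lemma~\ref{lem:flat} gives
\[
\frac{w(x)}{w(s)}\lesssim(N|I|)^{2C_0\varepsilon}\,W(x)^{\pm1}W(s)^{\mp1}.
\]
Separation and Lemma~\ref{lem:model}(i) give
$\sum_{s\in S\cap I}W(s)^{\mp1}\lesssim N\int_IW^{\mp1}$. With
Lemma~\ref{lem:model}(ii), we obtain \eqref{eq:A2} for $\delta=1/150$. So
Lemma~\ref{lem:crit} yields
\[
\Gamma(S)\lesssim1,\qquad
\|V_S^{-1}\|^2\lesssim N^{-1/150}\lesssim\min\{k,n-k\}^{-1/150}.
\]

If the $(k+1)$st position lies in an end block, let $S$ be $S_k$ or its
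complement, whichever is contained in that block. It has fewer than $2Q$ points
and is $1/(6Q)$-separated, so the Lagrange formula gives $\Gamma(S)\lesssim1$.
Since $\min\{k,n-k\}<2Q$, the last bound on $\|V_S^{-1}\|^2$ holds too.

When $S$ is the complement of $S_k$, Proposition~\ref{pro:dual} transfers both
bounds to $S_k$. This proves the claims on $\Gamma$ and $\lambda_{\min}$.
Finally, if $k<K_1^+$, the smallest set $T_l^+$ containing $S_k$ has
$\lesssim k$ points, and otherwise $n\lesssim k$. In both cases $S_k$ is
$\Delta$-separated with $1/\Delta\lesssim k$, so Proposition~\ref{pro:sieve}
gives $\lambda_{\max}(S_k)\lesssim1$.
\end{proof}

Since $\Gamma\ge1$ for every pattern, the bound on the gain is optimal up to the
constant. Letting the length grow gives a statement about interpolation.

\begin{cor}\label{cor:seq}
There is an infinite sequence of distinct points of $\T$ whose initial segments
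$S_k$ satisfy, for every $k\ge1$,
\[
\|V_{S_k}^{-1}\|_F\le C,\qquad
\|V_{S_k}\|\,\|V_{S_k}^{-1}\|\le Ck^{1/2-1/300},\qquad
\max_{|z|=1}\sum_{s\in S_k}|\ell_s(z)|\le Ck^{1-1/300}.
\]
\end{cor}
\begin{proof}
By a diagonal argument, choose lengths $n\to\infty$ along which the $j$th
position in Theorem~\ref{thm:main} converges for every $j$. For fixed $k$, the
eigenvalue bounds and the bound on $\Gamma$ pass to the limit. In particular the
limit points are distinct, $\|V_{S_k}\|\le C\sqrt k$ and
$\|V_{S_k}^{-1}\|\le Ck^{-1/300}$. By Cauchy--Schwarz, the Lebesgue constant is at
most $k\|V_{S_k}^{-1}\|$.
\end{proof}

\section{Performance Limits of Nested Frames}
\label{sec:limit}

The gain describes white data, whereas $1/\lambda_{\min}$ describes the worst
data vector. We now show that no nested family controls the latter. This holds
in any range of rates, and even if the positions are not confined to a grid.

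\begin{thm}\label{thm:low}
There is an absolute $c>0$ such that any nested sets
$S_{k_0}\subset\dots\subset S_{k_0+K-1}\subset\T$, with $k_0\ge1$ and $|S_k|=k$,
satisfy
\[
\min_k\lambda_{\min}(S_k)\le4K^{-c}.
\]
\end{thm}
\begin{proof}
It suffices to prove the bound $2K^{-c}$, with $c\le1$, for $K=2^m$. Let
$\mathbb E$ denote the average over the $K$ values of $k$ and over $x\in\T$. Put
$U(k,x)=\ln|P_{S_k}(e(x))|$, so that $\mathbb EU=0$. The lower coefficients of
$\prod_{s\in S_k}(z-e(s))$ form the vector $-V_{S_k}^{-1}(e(ks))_{s}$. By
Parseval's identity,
\begin{equation}
\mathbb Ee^{2U}\le1+\max_k\frac1{\lambda_{\min}(S_k)}
\le\frac2{\min_k\lambda_{\min}(S_k)}.
\label{eq:pars}
\end{equation}
We will show that $\mathbb Ee^{2U}\ge K^c$.

{\it Step 1: Haar coefficients.}
For $1\le j\le m$, divide the values of $k$ into consecutive blocks $T$ of length
$2^j$. For such a block, or for a dyadic arc $I$, let $h_T$ or $h_I$ be $-1$ on
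the first half, $+1$ on the second half, and $0$ elsewhere. By nestedness,
\[
u_T(x):=\sum_kh_T(k)U(k,x)=4^{j-1}\sum_lp_l\ln|1-e(x-x_l)|,
\]
where the $x_l$ are the $2^j-1$ points added within $T$. The weights
$4^{j-1}p_l$ are $1,2,\dots,2^{j-1},\dots,2,1$, so $\sum_lp_l=1$.

Put $\sigma_I(u)=4|I|^{-2}\int h_Iu$. If $u$ is smooth on $I$, this is a weighted
mean of $u'$ over $I$. For $g\ge0$, define
\[
\alpha(j,g)=\frac1K\sum_{T}\sum_{I}\Big|\int h_Iu_T\Big|
=\frac{2^{-j-g-6}}K\sum_T\sum_I|I|\,|\sigma_I(u_T)|,
\]
where the sums run over $|T|=2^j$ and $|I|=2^{-j-g-4}$. We claim that, with
$c_1=\pi2^{-10}$,
\begin{equation}
\alpha(j,0)\ge c_1,\qquad\alpha(j,g)\le C(1+g)2^{-g}\alpha(j,0).
\label{eq:alpha}
\end{equation}

We have $u_T'=\pi4^{j-1}\phi$, with $\phi$ as in Proposition~\ref{pro:boole}.
Between consecutive poles, $\phi$ decreases from $+\infty$ to $-\infty$. So the
set $\{|\phi|>1\}$, of measure $1/2$, consists of fewer than $2^{j+1}$ open arcs
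on each of which $\phi$ is smooth and of one sign. The dyadic arcs of length
$2^{-j-4}$ lying inside these arcs have total length at least
$\frac12-2\cdot2^{j+1}2^{-j-4}=\frac14$. Each has
$|\sigma_I(u_T)|\ge\pi4^{j-1}$. This gives the first claim.

For the second, consider $u(x)=\ln|1-e(x-s)|$, and let $I'$ be a half of $I$. If
$d(s,I)\ge|I|$, then
\[
|\sigma_{I'}(u)-\sigma_I(u)|\le|I|\sup_I|u''|\le C|I|/d(s,I)^2 .
\]
Otherwise, subtracting the constant $\ln|I|$ from $u$ shows that both terms are
$O(1/|I|)$. Summing over one generation of arcs gives
$\sum_{I'}|I'|\,|\sigma_{I'}(u)-\sigma_I(u)|\le C$. By linearity, halving the
arcs raises $\sum_I|I|\,|\sigma_I(u_T)|$ by at most $C4^j$. Therefore
$2^g\alpha(j,g)\le\alpha(j,0)+Cg$. Together with the first claim, this proves
\eqref{eq:alpha}.

{\it Step 2: a Riesz product.}
Let $\psi_j(k,x)=\sum\pm h_T(k)h_I(x)$, summed over $|T|=2^j$ and
$|I|=2^{-j-4}$, with signs chosen so that $\mathbb E[U\psi_j]=\alpha(j,0)$. Note
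that $\psi_j^2=1$.

Consider a product of distinct functions $\psi_l$ with least index $j$ and
greatest index $j+g$. On each rectangle $T\times I$ with $|T|=2^j$ and
$|I|=2^{-j-g-4}$, only $\psi_j$ depends on $k$ and only $\psi_{j+g}$ depends on
$x$. The product equals $\pm h_Th_I$ there. It thus has mean zero, and its inner
product with $U$ is at most $\alpha(j,g)$ in absolute value.

For $0<\gamma\le\frac12$, it follows that $\Psi=\prod_{j=1}^m(1+\gamma\psi_j)$ is
a probability density with $\mathbb E[\Psi\psi_j]=\gamma$. Using
$\ln(1+t)\le t$, we get $\mathbb E[\Psi\ln\Psi]\le\gamma^2m$. Expanding $\Psi$
and using \eqref{eq:alpha},
\[
\mathbb E[U\Psi]\ge\sum_{j=1}^m\alpha(j,0)
\Big(\gamma-C\gamma^2\sum_{g\ge1}(1+g)2^{-g}(1+\gamma)^{g-1}\Big)
\ge\frac{\gamma c_1m}2,
\]
provided $\gamma\le c_1/2$ is a sufficiently small absolute constant. Jensen's
inequality now gives
\[
\ln\mathbb Ee^{2U}\ge\mathbb E\big[\Psi\,(2U-\ln\Psi)\big]
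\ge(\gamma c_1-\gamma^2)m\ge\frac{\gamma c_1}2\,m .
\]
With \eqref{eq:pars}, this proves the theorem.
\end{proof}

Taking $k_0=K$ shows that, for every infinite sequence on the circle, the
Vandermonde condition number exceeds a fixed positive power of $k$ infinitely
often. The power of $k$ in the condition number bound of
Corollary~\ref{cor:seq} therefore cannot be replaced by $k^{o(1)}$.

\section{Conclusions}
\label{sec:con}

At every length, one ordering of the positions gives systematic BCH-DFT frames
of all rates whose codeword variance is within a constant factor of that of a
tight frame. Greedy maximization of the determinant, in the form of bit
reversal, loses a factor of order $\log n$. The smallest eigenvalue behaves
differently. Let $\theta$ be the infimum of the exponents $t$ for which some
infinite sequence on the circle has $1/\lambda_{\min}(S_k)=O(k^t)$. Bit reversal
gives $\theta\le1$, and we have proved
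\[
0<\theta\le1-\tfrac1{150}.
\]
The value of $\theta$ remains open. So does the best constant for the gain: ours
is very large, and we claim no improvement over bit reversal at practical
lengths.

\end{document}
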